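# A SHORT PROOF OF CONVERGENCE FOR PENALIZED SHAPE OPTIMIZATION IN CONTACT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Summary.* The contact boundary of a partly clamped plane elastic body on a rigid frictionless foundation is to be chosen, among uniformly Lipschitz graphs, so as to minimize the equilibrium potential energy. Haslinger, Neittaanmäki and Tiihonen showed that optimal shapes of the penalized problems converge, along a subsequence, to an optimal shape of the unilateral problem. We prove their theorem by a comparison of energies. The proof needs neither an approximation of admissible displacements on varying domains nor a Korn inequality uniform in the domain.

## 1. INTRODUCTION

The subject of this note is the design of the contact surface of an elastic body, with the potential energy at equilibrium as the cost. In [15] Haslinger, Neittaanmäki and Tiihonen replace the non-penetration condition by a penalty. Their main result, Theorem 4.1, says that as the penalty parameter tends to zero, a subsequence of the optimal shapes and states converges to an optimal shape and state of the original problem.

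Their proof first passes to the limit in the state problem, and only then in the cost. It uses four tools:

- an approximation of admissible displacements by displacements admissible on neighbouring domains, based on [12];
- a Korn inequality in $H^1$ that is uniform in the domain, deduced by contradiction from Nitsche's uniform estimate [19];
- a diagonal selection over interior subdomains;
- strong convergence of traces on moving curves.

The proof in Chapter 4 uses none of them. Penalization can only lower the optimal value. Hence an admissible limit of penalized optima minimizes the energy in the shape and the displacement together, which identifies the state and proves optimality at once. The limit is admissible because the gap between body and foundation is given by a linear formula on a fixed rectangle. The required a priori bound is only an $L^2$ bound, and it comes from one integration by parts (see Appendix). Korn's inequalities are used on one fixed domain at a time.

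The conclusion is that of [15], with strong instead of weak convergence of the states. We also prove that penalized optimal shapes exist (Chapter 3). In Chapter 5 the same argument gives the finite element convergence theorem of [15], for a clamped boundary consisting of finitely many arcs. The method depends on the cost being the energy, and nothing is claimed for other costs.

For the penalty approach to unilateral shape design see [11, 15], for existence and approximation [12, 13] and the books [10, 14], and for shape derivatives [5, 18]. The existence and convergence proofs known to me in this literature go through continuity of the state with respect to the domain. Uniform Korn inequalities for this purpose are treated in [16, 17].

The devices combined below are known individually. The comparison of energies is the classical argument for the penalty method, which goes back to [7]. Joint minimization over a profile and a displacement is usual for strained films [3, 8]. Extending a function and its derivatives separately by zero is usual for Neumann problems on varying domains [4]. The directional identity in the Appendix is a basic tool for functions of bounded deformation [20].

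## 2. THE DESIGN PROBLEM AND ITS PENALIZATION

Let $a<b$ and positive constants $A,B,C_0,C_1,C_2,\gamma$ be given, with $C_0<\gamma$. Put
$$\Omega(\alpha)=\{x\in\mathbb R^2\mid a<x_1<b,\ \alpha(x_1)<x_2<\gamma\},\qquad \Omega_\gamma=(a,b)\times(0,\gamma),$$
$$\mathscr U_{\rm ad}=\{\alpha\in C^{0,1}([a,b])\mid 0\le\alpha\le C_0,\ \alpha(a)=A,\ \alpha(b)=B,\ |\alpha'|\le C_1,\ \operatorname{meas}\Omega(\alpha)=C_2\}.\tag{2.1}$$
We assume $\mathscr U_{\rm ad}\ne\emptyset$. By the Arzelà–Ascoli theorem this set is compact in $C^0([a,b])$. For $m\in\mathbb N$ write $G_m(\alpha)=\Omega(\alpha+1/m)$.

The boundary of $\Omega(\alpha)$ consists of the graph $\Gamma_C(\alpha)$ of $\alpha$ and of a part $\Gamma$ independent of $\alpha$, namely the top and the two vertical sides. The part $\Gamma$ is divided into fixed relatively open parts $\Gamma_D\ne\emptyset$ and $\Gamma_F$.

Let $\alpha_0$ be the pointwise supremum of the functions in $\mathscr U_{\rm ad}$. It is Lipschitz, is at most $C_0$, and has end values $A,B$. Thus $\Omega_0=\Omega(\alpha_0)$ is a Lipschitz domain with
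$$\Gamma\subset\partial\Omega_0,\qquad \Omega_0\subset\Omega(\alpha)\quad\forall\alpha\in\mathscr U_{\rm ad}.\tag{2.2}$$

The norms of $L^2(G)$ and $H^1(G)$, for any number of components, are denoted by $\|\cdot\|_{0,G}$ and $\|\cdot\|_{1,G}$. Repeated indices are summed. The strain of a field $v$ on $\Omega(\alpha)$ is $e_{ij}(v)=\frac12(\partial_iv_j+\partial_jv_i)$. By $\bar v$ and $\bar e(v)$ we mean the *extensions by zero* of $v$ and of $e(v)$ to $\Omega_\gamma$.

The elasticity coefficients $C_{ijkl}\in L^\infty(\Omega_\gamma)$ have the usual symmetries and are uniformly elliptic. Therefore
$$\|\eta\|_E^2=\int_{\Omega_\gamma}C_{ijkl}\,\eta_{ij}\eta_{kl}\,dx$$
defines a Hilbert norm on symmetric matrix fields, equivalent to the $L^2$ norm. Given loads $F\in L^2(\Omega_\gamma)^2$ and $P\in L^2(\Gamma_F)^2$, we define on
$$V(\alpha)=\{v\in H^1(\Omega(\alpha))^2\mid v=0\text{ on }\Gamma_D\}$$
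the energy, the gap and the penalty:
$$J_\alpha(v)=\tfrac12\|\bar e(v)\|_E^2-(F,\bar v)_{0,\Omega_\gamma}-(P,v)_{0,\Gamma_F},\tag{2.3}$$
$$g_\alpha(v)(x_1)=\alpha(x_1)+v_2(x_1,\alpha(x_1)),\qquad j_\alpha(v)=\frac13\int_a^b\big(g_\alpha(v)^-\big)^3dx_1 .$$
Here $t^-=\max(-t,0)$. The admissible displacements form the closed convex set
$$K(\alpha)=\{v\in V(\alpha)\mid g_\alpha(v)\ge0\}=\{v\in V(\alpha)\mid j_\alpha(v)=0\},$$
which contains $0$.

Besides standard properties of Sobolev spaces we use the classical Korn theorems [6, §6.15] for a single bounded Lipschitz domain $G$. We need no information on how the constants depend on $G$.

**(K1)** If $\Sigma\subset\partial G$ has positive length, then $\|v\|_{1,G}\le C(G,\Sigma)\|e(v)\|_{0,G}$ for all $v\in H^1(G)^2$ vanishing on $\Sigma$.

**(K2)** If $v$ and its distributional strain $e(v)$ are square integrable on $G$, then $v\in H^1(G)^2$ and $\|v\|_{1,G}\le C(G)(\|v\|_{0,G}+\|e(v)\|_{0,G})$.

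By (K1), $J_\alpha$ is coercive and strictly convex on $V(\alpha)$. The functional $j_\alpha$ is convex, and it is continuously differentiable because traces belong to $L^3$. Hence there are unique minimizers
$$u(\alpha)\ \text{ of }J_\alpha\text{ on }K(\alpha),\qquad u_\varepsilon(\alpha)\ \text{ of }J_\alpha+\varepsilon^{-1}j_\alpha\text{ on }V(\alpha)\quad(\varepsilon>0).$$
By convexity, $u=u(\alpha)\in K(\alpha)$ is characterized by the state inequality $J_\alpha'(u)(v-u)\ge0$ for all $v\in K(\alpha)$. Likewise $u_\varepsilon=u_\varepsilon(\alpha)$ is characterized by the penalized state equation
$$J_\alpha'(u_\varepsilon)v-\frac1\varepsilon\int_a^b\big(g_\alpha(u_\varepsilon)^-\big)^2\,v_2(x_1,\alpha(x_1))\,dx_1=0\qquad\forall v\in V(\alpha).$$
These are the state problems of [15]. (Formula (2.12) there is printed without the minus sign, which its estimates (3.3) and (4.6) require.)

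**Problem $(\mathbb P)$.** *Minimize $\mathscr E(\alpha)=J_\alpha(u(\alpha))$ over $\mathscr U_{\rm ad}$.*

**Problem $(\mathbb P_\varepsilon)$.** *Minimize $\mathscr E_\varepsilon(\alpha)=J_\alpha(u_\varepsilon(\alpha))$ over $\mathscr U_{\rm ad}$.*

As in [15], the cost $\mathscr E_\varepsilon$ does not include the penalty term. Comparing $u_\varepsilon(\alpha)$ with $u(\alpha)$, and $u(\alpha)$ with $0$, we get
$$\mathscr E_\varepsilon(\alpha)+\varepsilon^{-1}j_\alpha(u_\varepsilon(\alpha))\le\mathscr E(\alpha)\le0 .\tag{2.4}$$

## 3. SOLVABILITY OF THE PENALIZED PROBLEM

We begin with a compactness lemma, which serves for all three theorems. Lemma A of the Appendix gives
$$\|v\|_{0,\Omega(\alpha)}+\|v\|_{0,\Gamma}\le C\|e(v)\|_{0,\Omega(\alpha)},\tag{3.1}$$
and so, by Young's inequality,
$$J_\alpha(v)\ge\tfrac14\|\bar e(v)\|_E^2-C.\tag{3.2}$$
The constants are independent of $\alpha\in\mathscr U_{\rm ad}$ and $v\in V(\alpha)$.

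**Lemma 3.1.** *Let $\alpha_n\in\mathscr U_{\rm ad}$ and $v_n\in V(\alpha_n)$ satisfy $\sup_nJ_{\alpha_n}(v_n)<\infty$. Then there are $\alpha\in\mathscr U_{\rm ad}$, $v\in V(\alpha)$ and a subsequence along which $\alpha_n\to\alpha$ uniformly, $v_n\rightharpoonup v$ in $H^1(G_m(\alpha))^2$ for every $m$, and*
$$J_\alpha(v)\le\liminf J_{\alpha_n}(v_n),\qquad j_\alpha(v)\le\liminf j_{\alpha_n}(v_n).\tag{3.3}$$
*If $J_{\alpha_n}(v_n)\to J_\alpha(v)$ along this subsequence, then the convergence in each $H^1(G_m(\alpha))^2$ is strong.*

Proof. By (3.1), (3.2) and the compactness of $\mathscr U_{\rm ad}$, a subsequence satisfies
$$\alpha_n\to\alpha\ \text{ uniformly},\qquad \bar v_n\rightharpoonup w,\quad\bar e(v_n)\rightharpoonup\eta\ \text{ in }L^2(\Omega_\gamma).$$
A compact set lying strictly below the graph of $\alpha$ misses $\Omega(\alpha_n)$ for large $n$, so $w$ and $\eta$ vanish below the graph. A compact subset of $\Omega(\alpha)$ lies in $\Omega(\alpha_n)$ for large $n$, so $\eta=e(w)$ in $\Omega(\alpha)$ as distributions. By (K2), $v=w|_{\Omega(\alpha)}$ belongs to $H^1(\Omega(\alpha))^2$. Thus $w=\bar v$ and $\eta=\bar e(v)$.

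Let $G$ be $\Omega_0$, or $G_m(\alpha)$ with $1/m<\gamma-C_0$; smaller $m$ follow by restriction. Then $G$ is a fixed Lipschitz domain contained in $\Omega(\alpha_n)$ for large $n$. By (K2), $v_n$ is bounded in $H^1(G)^2$. Its weak $L^2$ limit is $v$, so $v_n\rightharpoonup v$ in $H^1(G)^2$ without further extraction. Taking $G=\Omega_0$, we find $v_n\rightharpoonup v$ in $L^2(\Gamma)^2$, and in particular $v\in V(\alpha)$.

The two load terms in (2.3) therefore converge. Weak lower semicontinuity of $\|\cdot\|_E$ gives the first inequality in (3.3).

Since $e_{22}(v)=\partial_2v_2$, integration along vertical lines gives
$$g_\alpha(v)=\alpha+v_2(\cdot,\gamma)-\int_0^\gamma\bar e_{22}(v)(\cdot,x_2)\,dx_2,\tag{3.4}$$
and the same formula holds for $\alpha_n,v_n$. Each term on the right passes to the weak limit, so $g_{\alpha_n}(v_n)\rightharpoonup g_\alpha(v)$ in $L^2(a,b)$. The functional $g\mapsto\int_a^b(g^-)^3dx_1\in[0,\infty]$ is convex, and lower semicontinuous on $L^2(a,b)$ by Fatou's lemma. It is thus weakly lower semicontinuous, which gives the second inequality.

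Finally, if the energies converge, then $\|\bar e(v_n)\|_E\to\|\bar e(v)\|_E$, and so $\bar e(v_n)\to\bar e(v)$ strongly. Also $v_n\to v$ in $L^2(G)^2$ by Rellich's theorem. Now apply (K2) to $v_n-v$ on $G$. □

The next theorem shows that the minimizers considered in Chapter 4 exist. It plays no other role there.

**Theorem 3.2.** *Problem $(\mathbb P_\varepsilon)$ is solvable for each $\varepsilon>0$.*

Proof. Take a minimizing sequence $\alpha_n$ and put $u_n=u_\varepsilon(\alpha_n)$. By (2.4), Lemma 3.1 applies and yields a subsequence with a limit $(\alpha,u)$ such that $J_\alpha(u)\le\inf\mathscr E_\varepsilon$. We only have to check that $u=u_\varepsilon(\alpha)$.

Let $w\in V(\alpha)$, and extend it to an element of $H^1(\Omega_\gamma)^2$. By (2.2), its restriction to $\Omega(\alpha_n)$ lies in $V(\alpha_n)$. The symmetric difference $D_n$ of $\Omega(\alpha_n)$ and $\Omega(\alpha)$ has measure tending to zero, so $J_{\alpha_n}(w)\to J_\alpha(w)$. Differentiating $\frac13((w_2+x_2)^-)^3$ along vertical lines, we also get
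$$|j_{\alpha_n}(w)-j_\alpha(w)|\le\int_{D_n}(w_2+x_2)^2\,|\partial_2w_2+1|\,dx\to0 .$$
The integrand is integrable because $H^1(\Omega_\gamma)\subset L^4(\Omega_\gamma)$. By (3.3) and the minimality of $u_n$,
$$J_\alpha(u)+\varepsilon^{-1}j_\alpha(u)\le\liminf\big(J_{\alpha_n}(u_n)+\varepsilon^{-1}j_{\alpha_n}(u_n)\big)\le J_\alpha(w)+\varepsilon^{-1}j_\alpha(w).$$
Hence $u=u_\varepsilon(\alpha)$. □

## 4. THE RELATION BETWEEN $(\mathbb P_\varepsilon)$ AND $(\mathbb P)$

Put $q=\inf_{\mathscr U_{\rm ad}}\mathscr E$. This number is finite by (2.4) and (3.2). The following result contains Theorem 4.1 of [15].

**Theorem 4.1.** *Under the assumptions of Chapter 2, let $\varepsilon_k\to0+$, let $\alpha_k^*$ solve $(\mathbb P_{\varepsilon_k})$, and let $u_k^*=u_{\varepsilon_k}(\alpha_k^*)$. Then $(\mathbb P)$ has a solution $\alpha^*$ such that, along a subsequence,*
$$\alpha_k^*\to\alpha^*\quad\text{in }C^0([a,b]),\tag{4.1}$$
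$$u_k^*\to u(\alpha^*)\quad\text{strongly in }H^1(G_m(\alpha^*))^2\text{ for every }m.\tag{4.2}$$

Proof. For every $\beta\in\mathscr U_{\rm ad}$, optimality and (2.4) give
$$J_{\alpha_k^*}(u_k^*)\le\mathscr E_{\varepsilon_k}(\beta)\le\mathscr E(\beta).$$
From (2.4) and (3.2) we also have $j_{\alpha_k^*}(u_k^*)\le-\varepsilon_kJ_{\alpha_k^*}(u_k^*)\le C\varepsilon_k$. Therefore
$$\limsup J_{\alpha_k^*}(u_k^*)\le q,\qquad j_{\alpha_k^*}(u_k^*)\to0 .\tag{4.3}$$

Lemma 3.1 provides a subsequence with a limit $(\alpha^*,u^*)$. By (3.3) and (4.3), $j_{\alpha^*}(u^*)=0$, that is, $u^*\in K(\alpha^*)$. Along this subsequence,
$$q\le J_{\alpha^*}(u(\alpha^*))\le J_{\alpha^*}(u^*)\le\liminf J_{\alpha_k^*}(u_k^*)\le\limsup J_{\alpha_k^*}(u_k^*)\le q .$$
So equality holds throughout. The first equality says that $\alpha^*$ solves $(\mathbb P)$. The second gives $u^*=u(\alpha^*)$, because the minimizer on $K(\alpha^*)$ is unique. The others say that the energies converge, and (4.2) follows from the last assertion of Lemma 3.1. □

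The solvability of $(\mathbb P)$, first proved in [12], was not assumed. Note also that the second paragraph of the proof applies to any sequence of pairs $\alpha_k^*\in\mathscr U_{\rm ad}$, $u_k^*\in V(\alpha_k^*)$ satisfying (4.3).

## 5. APPROXIMATION OF $(\mathbb P_\varepsilon)$ BY FINITE ELEMENTS

In this chapter only, $\Gamma_D$ is assumed to consist of finitely many arcs. The sole purpose is to have the following density theorem [2] (see also [9]), whose conclusion is taken for granted in the proof of [15, Lemma 3.1].

**(D)** Let $G\subset\mathbb R^2$ be a bounded Lipschitz domain and $\Sigma$ a finite union of arcs of $\partial G$. Every function in $H^1(G)$ vanishing on $\Sigma$ is a limit in $H^1(G)$ of functions from $C_0^\infty(\mathbb R^2\setminus\overline\Sigma)$.

Let $h\to0+$ along a sequence, and let $\varepsilon(h)\to0+$ at any rate. For each $h$ take a partition of $[a,b]$ with steps at most $h$. Let $\mathscr U_{\rm ad}^h$ consist of the elements of $\mathscr U_{\rm ad}$ that are piecewise linear on this partition.

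For $\alpha_h\in\mathscr U_{\rm ad}^h$, let $\mathscr T_h(\alpha_h)$ be a triangulation of $\Omega(\alpha_h)$ having each segment of $\Gamma_C(\alpha_h)$ as an edge. The triangles have diameters $O(h)$ and angles bounded away from zero, uniformly in $h$ and $\alpha_h$. Let $V_h(\alpha_h)$ be the space of continuous piecewise linear fields in $V(\alpha_h)$. The discrete state $u_h(\alpha_h)$ is the minimizer of $J_{\alpha_h}+\varepsilon(h)^{-1}j_{\alpha_h}$ on $V_h(\alpha_h)$.

**Problem $(\mathbb P_{\varepsilon(h)})_h$.** *Minimize $J_{\alpha_h}(u_h(\alpha_h))$ over $\mathscr U_{\rm ad}^h$.*

**Theorem 5.1.** *Under these assumptions, let $\alpha_h^*$ solve $(\mathbb P_{\varepsilon(h)})_h$ for each $h$, and put $u_h^*=u_h(\alpha_h^*)$. Then $(\mathbb P)$ has a solution $\alpha^*$ such that, along a subsequence, $\alpha_h^*\to\alpha^*$ uniformly and $u_h^*\to u(\alpha^*)$ strongly in $H^1(G_m(\alpha^*))^2$ for every $m$.*

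The proof needs discrete competitors, which the next lemma supplies. Part (i) is a version of a result of [1]. The truncation in part (ii) is related to the construction in [12] and [15, Lemma 3.1].

**Lemma 5.2.** *Let $\beta\in\mathscr U_{\rm ad}$.*

*(i) If the sets $\mathscr U_{\rm ad}^h$ are nonempty, there are $\beta_h\in\mathscr U_{\rm ad}^h$ converging uniformly to $\beta$.*

*(ii) Every $v\in K(\beta)$ is a limit in $H^1(\Omega(\beta))^2$ of fields $w\in C^\infty(\mathbb R^2)^2$ such that*
$$w=0\ \text{ near }\overline{\Gamma_D},\qquad w_2\ge-x_2\ \text{ near }\overline{\Gamma_C(\beta)}.\tag{5.1}$$

Proof. (i) Let $r_h$ denote piecewise linear interpolation on the partition. The area condition in (2.1) has the form $\int_a^b\alpha=c$. The other conditions are preserved by $r_h$, by maxima and minima, and by convex combinations.

Choose $\alpha_h\in\mathscr U_{\rm ad}^h$. Put $\sigma_h=r_h\max(\beta,\alpha_h)$ if $\int r_h\beta\le c$, and $\sigma_h=r_h\min(\beta,\alpha_h)$ otherwise. Then $c$ lies between $\int r_h\beta$ and $\int\sigma_h$, so some convex combination $\beta_h$ of $r_h\beta$ and $\sigma_h$ belongs to $\mathscr U_{\rm ad}^h$. Since $\beta_h-r_h\beta$ does not change sign, its $L^1$ norm equals $|c-\int r_h\beta|$, which tends to zero. Hence $\beta_h\to\beta$ in $L^1$, and uniformly by the compactness of $\mathscr U_{\rm ad}$.

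(ii) The function $z=(v_2+x_2)^-$ vanishes on $\Gamma_C(\beta)$, and $v_2=\max(v_2,-x_2-z)$. By (D), approximate $v$ by smooth fields $\varphi$ vanishing near $\overline{\Gamma_D}$, and $z$ by smooth functions $\psi$ vanishing near $\overline{\Gamma_C(\beta)}$. Maxima and absolute values are continuous operations in $H^1$, so the Lipschitz fields
$$\big(\varphi_1,\ \max(\varphi_2,-x_2-|\psi|)\big)$$
approximate $v$. They satisfy (5.1), since $x_2\ge\min(A,B)>0$ on $\overline{\Gamma_D}$. Now mollify with an even nonnegative kernel of small support. This leaves the function $x_2$ unchanged and therefore preserves (5.1). □

Proof *of Theorem* 5.1. It suffices to verify (4.3) for $(\alpha_h^*,u_h^*)$. Comparison of $u_h^*$ with $0$, together with (3.2), gives $j_{\alpha_h^*}(u_h^*)\le C\varepsilon(h)\to0$.

Fix $\beta\in\mathscr U_{\rm ad}$ and a smooth $w$ satisfying (5.1). Take $\beta_h$ from Lemma 5.2(i), and let $w_h$ be the nodal interpolant of $w$ on $\mathscr T_h(\beta_h)$. For small $h$, (5.1) shows that $w_h\in V_h(\beta_h)$ and that the piecewise linear function $g_{\beta_h}(w_h)$ is nonnegative at its nodes. Thus $j_{\beta_h}(w_h)=0$, and
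$$J_{\alpha_h^*}(u_h^*)\le J_{\beta_h}(u_h(\beta_h))\le J_{\beta_h}(w_h).$$
The right side tends to $J_\beta(w)$, because $\beta_h\to\beta$ uniformly and the angle condition gives $\|w_h-w\|_{W^{1,\infty}(\Omega(\beta_h))}=O(h)$. Letting $w\to u(\beta)$ by Lemma 5.2(ii), we obtain $\limsup J_{\alpha_h^*}(u_h^*)\le\mathscr E(\beta)$. Taking the infimum over $\beta$ yields (4.3). □

## APPENDIX

**Lemma A.** *Inequality (3.1) holds with one constant $C$ for all $\alpha\in\mathscr U_{\rm ad}$ and $v\in V(\alpha)$.*

Proof. Write $\Omega=\Omega(\alpha)$. The trace theorem and (K1), both on the fixed domain $\Omega_0$ of (2.2), give
$$\|v\|_{0,\Gamma}\le C\|e(v)\|_{0,\Omega_0}\le C\|e(v)\|_{0,\Omega}.\tag{A.1}$$

Let $\xi$ be either of the vectors $(\pm1/C_1,\,1)$, and put $f=\xi\cdot v$. Then $\xi\cdot\nabla f=\xi_i\xi_je_{ij}(v)$. On $\Gamma_C(\alpha)$ the outer normal $n$ is a positive multiple of $(\alpha',-1)$, so $\xi\cdot n\le0$ there. Since $0\le x_2\le\gamma$, the divergence theorem for the field $x_2f^2\xi$ gives
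$$\int_\Omega\big(f^2+2x_2f\,\xi_i\xi_je_{ij}(v)\big)\,dx=\int_{\partial\Omega}x_2f^2\,\xi\cdot n\,ds\le\gamma|\xi|\,\|f\|_{0,\Gamma}^2 .$$
As $|2x_2f\,\xi_i\xi_je_{ij}(v)|\le\frac12f^2+2\gamma^2|\xi|^4|e(v)|^2$, it follows that
$$\|\xi\cdot v\|_{0,\Omega}^2\le2\gamma|\xi|^3\|v\|_{0,\Gamma}^2+4\gamma^2|\xi|^4\|e(v)\|_{0,\Omega}^2 .\tag{A.2}$$
The two vectors $\xi$ form a basis of $\mathbb R^2$ that does not depend on $\alpha$. Hence (A.1) and (A.2) imply (3.1). □
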